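# Distributed Fictitious Play in Potential Games with Continuous Actions and Slow State Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly $n$ networked agents with a common objective must agree on the state of the environment for distributed fictitious play to reach equilibrium. With finitely many actions, agreement in the limit is known to suffice. With compact action sets and a bounded objective that is continuous in the actions, it suffices that the belief errors satisfy $\sum_t\epsilon(t)/t<\infty$. We show that this condition is exact for $n\ge3$, even when each agent chooses an angle, there are three states, and the objective is real-analytic. Every nonincreasing vanishing error bound that is at least $t^{-1/4}$ and violates the condition admits beliefs under which the empirical frequencies leave equilibrium infinitely often. For two agents, this happens with a $C^\infty$ objective and errors $o(1/\log t)$. For angular actions, no rate is needed if there are two agents and the objective is analytic, or if the objective is analytic in a strip of width greater than $4n\log(2n+2)$. That width is optimal up to a logarithmic factor.

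## I. Introduction

A team of agents that communicates over a network often has to act before its members agree on the environment. In the distributed fictitious play (D-FP) algorithm of Arefizadeh and Eksin [1], each agent best-responds to its own belief about the state and to estimates of the others' empirical frequencies. The actions in [1] form a finite set, and the convergence theorem asks only that the state beliefs have a common limit. It prescribes no rate, whereas the earlier analysis in [2] assumes errors $O(\log t/t)$. The rate-free statement allows the state learning process to be designed with no regard to the game.

Here we ask whether this separation survives when an action is a continuous quantity, such as the heading of a robot, and what rate is required if it does not. The condition $\sum_t\epsilon(t)/t<\infty$ on the belief errors is always sufficient (Theorem 1). Our main result is that, for three or more agents, it is also necessary among nonincreasing error bounds that are at least $t^{-1/4}$. A single real-analytic objective shows this for all such bounds and all admissible networks (Theorem 3). Thus errors $O((\log t)^{-1.01})$ are harmless, while errors $1/(\log t\,\log\log t)$ can prevent convergence.

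When each agent chooses an angle, Theorems 2–4 decide whether the rate-free guarantee holds throughout each of the following classes.

| Objective | $n=2$ | $n\ge3$ |
|---|---|---|
| $C^\infty$ | fails | fails |
| real-analytic | holds | fails |
| entire | holds | holds |

The failures are worst-case statements. We construct the beliefs, and they depend on the network and the initialization.

For finite games, vanishing errors in the best responses are harmless [4], [5], including in distributed implementations [6]. Finite games that are only close to potential games are treated in [7]. With continuous actions, fictitious play has been studied in potential mean field games [8] and with logit responses [9]. We know of no earlier necessary rate of state learning for these algorithms. Theorem 1 is a routine adaptation of arguments in [3], [4], and the contribution lies in Theorems 2–4.

The finite theory relies on Sard's theorem, which implies that the equilibrium values of the objective contain no interval. In finite dimension Sard's theorem fails only at low smoothness [11], and such failures can make subgradient methods misbehave [12]. Mixed strategies over a continuum form an infinite-dimensional space, where Kupka [13] found a cubic polynomial whose critical values fill an interval. We borrow his binary expansions. Encoding polynomial equations as indifference conditions of three players is also a known device [14]. Our construction couples two binary expansions, so that arbitrarily small belief errors can walk the agents down through the equilibrium values. The proof of Theorem 2(b) follows the polynomial approximation method of Yomdin [15] and of Lerario, Rizzi and Tiberio [16], who found a similar threshold for Sard's theorem in Hilbert space.

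## II. Networked Multiagent Systems with Continuous Actions

Each agent $i\in\mathcal N=\{1,\dots,n\}$, $n\ge2$, chooses from a compact metric space $A_i$. The common objective $u(a,\theta)$ is bounded, continuous in the action profile $a$, and measurable in the state $\theta\in\Theta$. Replacing an argument of a function by a distribution denotes expectation, with different arguments independent. We write $\Delta(X)$ for the probability measures on $X$, $\Psi(a)$ for the point mass at $a$, and $\|\cdot\|$ for the total variation norm. Constants $C$ do not depend on time and may change between lines.

### A. Communication

At time $t$ the agents communicate over an undirected graph in which $i$ has neighbors $\mathcal N(i,t)$.

**Assumption 1.** There are a connected graph on $\mathcal N$ and an integer $T$ such that each edge of this graph is present at least once in any $T$ consecutive steps.

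### B. Information Exchange and Belief Updates

The empirical frequency of agent $j$ is $f_j(t)=\frac1t\sum_{\tau=0}^{t-1}\Psi(a_j(\tau))$. Agent $i$ estimates it by $v^i_j(t)\in\Delta(A_j)$, where $v^j_j(t)=f_j(t)$ and

$$v^i_j(t+1)=\sum_{k\in\mathcal N}w^i_{j,k}(t)\,v^k_j(t),\qquad i\ne j.\tag{1}$$

**Assumption 2.** The weights in (1) sum to one. For some fixed $\eta>0$, they are at least $\eta$ when $k\in\mathcal N(i,t)\cup\{i\}$, and they are zero otherwise.

Agent $i$ also holds a belief $\mu_i(t)\in\Delta(\Theta)$.

**Assumption 3.** For some $\mu\in\Delta(\Theta)$, the error $\epsilon(t):=\max_i\frac12\|\mu_i(t)-\mu\|$ tends to zero.

### C. The D-FP Algorithm

**Algorithm 1** ([1], with compact action sets). Choose $a_i(0)$ and $v^i_j(1)$, $i\neq j$, arbitrarily. At each $t\ge1$, every agent

1. plays $a_i(t)\in\arg\max_{a_i\in A_i}u(a_i,v^i_{-i}(t);\mu_i(t))$;
2. updates its empirical frequency, and updates its estimates by (1);
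3. obtains $\mu_i(t+1)$ from the state learning process.

## III. Convergence

We first give two sufficient conditions for convergence, one on the beliefs and one on the game. We then verify the second for two classes of objectives.

### A. Preliminaries: Equilibria and Their Values

Let $U(a)=u(a;\mu)$, which is continuous by dominated convergence. The *gap* of a mixed profile $\sigma\in\prod_i\Delta(A_i)$ is

$$G(\sigma)=\sum_{i}\Big(\max_{a_i}U(a_i,\sigma_{-i})-U(\sigma)\Big).$$

The set of Nash equilibria (NE) is $K=\{G=0\}$, and $\mathcal V=U(K)$ is the set of *equilibrium values*. In the weak topology, the space of profiles is compact and $U$ and $G$ are continuous. We say that D-FP *converges* if $G(f(t))\to0$. Equivalently, every limit point of $f(t)$ is an NE.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A continuous function $U$ on $\mathbb T^n$ has *width* $\rho>0$ if its Fourier coefficients satisfy $|\hat U(\xi)|\le Ce^{-\rho|\xi|_1}$ for $\xi\in\mathbb Z^n$. Real-analytic functions are those with some positive width, and entire functions have every width.

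### B. Convergence of Estimates and Empirical Frequencies

The following version of [1, Proposition 1] uses the standard weight propagation argument of [10].

**Proposition 1.** *Under Assumptions 1 and 2, $\|v^i_j(t)-f_j(t)\|\le C/t$ for every sequence of actions.*

*Proof.* Fix $j$ and $t$, and let $L=(n-1)T$. By (1), $v^i_j(t+\tau)$ is a convex combination of the measures $v^k_j(t)$, $k\ne j$, and $f_j(t),\dots,f_j(t+\tau)$. By induction, the total weight on the second group is either zero or at least $\eta^\tau$. The set of agents for which it is positive contains $j$, never shrinks, and grows every $T$ steps until it is $\mathcal N$. Hence $D(t)=\max_i\|v^i_j(t)-f_j(t)\|\le2$ satisfies

$$D(t+L)\le(1-\eta^L)D(t)+2L/t .$$

Iterating over the interval $[t/2,t]$ gives the claim. ∎

**Theorem 1.** *Let Assumptions 1–3 hold. D-FP converges if (a) $\sum_t\epsilon(t)/t<\infty$, or (b) $\mathcal V$ contains no interval.*

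*Proof.* By Proposition 1, the function that agent $i$ maximizes is uniformly within $C(\epsilon(t)+1/t)$ of $U(\cdot,f_{-i}(t))$. Also $f_i(t+1)-f_i(t)=(\Psi(a_i(t))-f_i(t))/(t+1)$. Multilinearity of $U$ gives

$$U(f(t+1))-U(f(t))\ge\frac{G(f(t))-e(t)}{t+1},\qquad e(t)=C\big(\epsilon(t)+1/t\big).\tag{2}$$

Both $U(f(t))$ and $G(f(t))$ change by at most $C/t$ in one step.

We claim that $U(f(t))$ converges. Under (a), it is bounded and its decreases are summable by (2). Under (b), suppose it does not converge, and choose $h\notin\mathcal V$ strictly between its lower and upper limits. By compactness, there is $g>0$ with $G\ge g$ on $\{|U-h|\le g\}$. Eventually both $e(t)$ and the steps of $U(f(t))$ are smaller than $g$. From then on, (2) shows that $U(f(t))\ge h$ implies $U(f(t+1))\ge h$, a contradiction.

Now suppose that $G(f(t_0))\ge g>0$ for arbitrarily large $t_0$. Then $G(f(t))\ge g/2$ on $[t_0,(1+\gamma)t_0]$ for a fixed $\gamma>0$. By (2), $U(f(t))$ gains at least a fixed positive amount on each sufficiently late interval of this kind. This contradicts its convergence. ∎

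In a finite game, each NE is a critical point of $U$ on a face of the product of simplices. Sard's theorem then gives (b), which recovers the convergence theorem of [1].

### C. Objectives That Need No Rate

**Theorem 2.** *Let $A_i=\mathbb T$ for all $i$. Suppose that*

*(a) $n=2$ and $U$ is real-analytic, or*

*(b) $U$ has width $\rho>4n\log(2n+2)$.*

*Then $\mathcal V$ has Lebesgue measure zero, and D-FP converges under Assumptions 1–3.*

*Proof.* At an NE $\sigma$, each function $U(\cdot,\sigma_{-i})$ is analytic, so it is constant or has finitely many maximizers. Let $S$ be the set of agents for which it is constant. For $i\notin S$ write

$$\sigma_i=\sum_{l=1}^{\ell_i}p_{i,l}\,\Psi(\pi\zeta_{i,l}),\qquad p_{i,l}>0,\quad \zeta_{i,l}\in[-1,1],$$

and eliminate the last weight using $\sum_lp_{i,l}=1$. Every atom is a maximizer, so the derivatives of $U(\sigma)$ in the remaining weights and in the positions vanish. There are countably many choices of $S$ and $(\ell_i)$, so it suffices to treat one.

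(a) If $S=\emptyset$, the value is a critical value of a smooth function of finitely many variables, and Sard's theorem applies. If $S=\{1,2\}$, there is at most one value, since two such equilibria satisfy $U(\sigma_1,\sigma_2)=U(\sigma_1',\sigma_2)=U(\sigma_1',\sigma_2')$.

Suppose $S=\{1\}$; the remaining case is symmetric. By Carathéodory's theorem, $\sigma_1$ can be replaced by a measure with at most $2\ell_2+1$ atoms without changing $U(\sigma_1,\cdot)$ or its derivative at the atoms of $\sigma_2$. The new pair has the same value. Since $U(\cdot,\sigma_2)$ is constant, the pair is critical in the weights and positions of both agents. Sard's theorem applies again.

(b) We have

$$U(\sigma)=\sum_{\xi\in\mathbb Z^n}\hat U(\xi)\prod_iM_i(\xi_i),\qquad M_i(k)=\int e^{\mathrm ika}\,d\sigma_i(a).\tag{3}$$

For $i\in S$, regard the numbers $M_i(k)$, $k\ne0$, as independent complex variables. The derivative of (3) in $M_i(k)$ is the $k$th Fourier coefficient of $U(\cdot,\sigma_{-i})$, which is zero. For $i\notin S$, substitute $M_i(k)=\sum_lp_{i,l}e^{\mathrm i\pi k\zeta_{i,l}}$. At an NE, all variables have modulus at most one and all partial derivatives of (3) vanish.

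Form a polynomial $P_m$ by keeping the terms with $|\xi|_\infty\le m$ and replacing each exponential in $\zeta_{i,l}$ by its Taylor polynomial of degree $m^2$. The Taylor errors decay faster than exponentially in $m$. So for large $m$, at every NE under consideration, $P_m$ and its first derivatives differ from those of (3) by at most $\delta=Cme^{-\rho m}$. Since $\rho>\pi$, the absolute sum of the coefficients of $P_m$ is at most $C\sum_\xi|\hat U(\xi)|e^{\pi|\xi|_1}<\infty$.

The polynomial has at most $2nm+C$ variables. Apply Lemma 1 of the Appendix with $d=2n$, with $E_j=m^2$ for the positions, and with $E_j=1$ for the other variables. The equilibrium values are then covered by $m^C(2n+2)^{2nm}$ intervals of length $m^Ce^{-\rho m/2}$, with $C$ independent of $m$. The total length tends to zero.

In both cases, convergence follows from Theorem 1(b). ∎

Part (b) covers any continuous objective whose actions are executed with independent Gaussian errors, however small their positive variance. The expected objective then has every width.

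## IV. Failure Under Slow State Learning

In this section $A_i=\mathbb T$, $\Theta=\{0,2\pi/3,4\pi/3\}$, and $\mu$ is uniform. Given a smooth $U$, we use the objective

$$u(a,\theta)=U(a)+\Lambda\sum_{i}\cos(a_i-\theta),\qquad \Lambda=12\Big(1+\max_{i,a_{-i}}|U(\cdot,a_{-i})|_2\Big),\tag{4}$$

where $|r|_2=\max(\|r'\|_\infty,\|r''\|_\infty)$. Its expectation under $\mu$ is $U$. We say that a run of D-FP *oscillates* if every best response along it is unique, $U(f(t))$ does not converge, and $\limsup_tG(f(t))>0$.

**Theorem 3.** *For each $n\ge3$ there is a real-analytic $U$, of width $n/75$, with the following property. Let $\bar\epsilon:[1,\infty)\to(0,\infty)$ be nonincreasing, with*

$$\bar\epsilon(t)\to0,\qquad \bar\epsilon(t)\ge t^{-1/4}\ \text{ for large }t,\qquad\sum_t\bar\epsilon(t)/t=\infty .$$

*For any initialization, and any network and weights satisfying Assumptions 1 and 2, there are beliefs with $\epsilon(t)\le\bar\epsilon(t)$ for all large $t$ under which D-FP with objective (4) oscillates.*

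**Theorem 4.** *For $n=2$ there is $U\in C^\infty(\mathbb T^2)$ with the following property. For any initialization, and any network and weights satisfying Assumptions 1 and 2, there are beliefs with $\epsilon(t)=o(1/\log t)$ under which D-FP with objective (4) oscillates.*

We first reduce both theorems to constructions in the continuous time $s=\log t$.

### A. From Plans to Runs

A *plan* consists of a mixed profile $\sigma(0)$ and a measurable path of mixed profiles $b(s)$, $s\ge0$. It generates

$$\sigma_i(s)=e^{-s}\sigma_i(0)+\int_0^se^{s'-s}\,b_i(s')\,ds',\tag{5}$$

so that $\dot\sigma=b-\sigma$. The plan has *defect at most $\beta(s)$* if, for all $i$ and $s$, we can write $U(\cdot,\sigma_{-i}(s))=F+r$, where every point in the support of $b_i(s)$ maximizes $F$ and $|r|_2\le\beta(s)$.

**Proposition 2.** *Let $U$ be smooth, and let a plan have defect at most $\beta(s)$, with $\beta$ nonincreasing. Under Assumptions 1 and 2, for any initialization, there are beliefs with*

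$$\epsilon(t)\le\tfrac12\beta(\log t)+Ct^{-1/3}$$

*under which D-FP with objective (4) has unique best responses, and both $U(f(t))-U(\sigma(\log t))$ and $G(f(t))-G(\sigma(\log t))$ tend to zero.*

*Proof.* Take the actions $a_i(t)$ and times $\tau_t$ given by Lemma 2. These actions determine $f(t)$ and, through (1), the estimates $v^i_j(t)$.

Since $\sum_\xi|\hat U(\xi)|(1+|\xi|_1)^3<\infty$, the functions $U(\cdot,f_{-i}(t))$ and $U(\cdot,\sigma_{-i}(\log t))$ differ by $O(t^{-1/3})$ in $C^2$. This gives the two limits. Proposition 1 and the bound $\|\sigma_j(\log\tau_t)-\sigma_j(\log t)\|\le2/t$ then give

$$U(\cdot,v^i_{-i}(t))=F+r,\qquad a_i(t)\in\arg\max F,\qquad |r|_2\le\beta(\log t)+Ct^{-1/3}.$$

A second decomposition of this kind is $F=0$, with $|r|_2\le\Lambda/12$. Apply Lemma 3 to whichever has the smaller bound. It supplies a belief $\mu_i(t)$ under which $a_i(t)$ is the unique best response. Its error is as claimed because $\Lambda\ge12$. By induction on $t$, D-FP with these beliefs plays the chosen actions. ∎

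The path $\sigma(s)$ is Lipschitz in total variation. So the run oscillates whenever $U(\sigma(s))$ does not converge and $\limsup_sG(\sigma(s))>0$.

### B. Three or More Agents

The game stores two numbers in binary, and agent 1 decides which one is paid to the team. The digits of the paid number sit at critical points. The other number does not affect the payoff, so it can be rewritten freely. We make it slightly smaller and use a small belief error to make agent 1 switch to it. Repeating this lowers the objective by a fixed amount, which the agents regain along a path with a large gap.

*Proof of Theorem 3.* We first take $n=3$.

**Step 1: the objective.** Let $\phi_j(a)=200j^2\sin(ja)$. Give each agent the following functions of its own action, called *features*, where $k\ge1$:

- agent 1 has $c=\phi_1$, $\lambda_k=\phi_{2k}$ and $\nu_k=\phi_{2k+1}$;
- agent 2 has $y_1=16\cos a$, $y_2=16\cos2a$, and $y_k=\phi_k$ for $k\ge3$;
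- agent 3 has $x_k=\phi_{2k-1}$ and $z_k=\phi_{2k}$.

Put $\omega_k=2^{-\lceil k/2\rceil}$. Let $c_k=c$ for odd $k$ and $c_k=1-c$ for even $k$. Define

$$U=\sum_{k\ge1}\omega_k\big[c_kz_k(3-2y_k)+\lambda_k(x_ky_k-z_k)+\nu_k(y_k-x_k)\big].\tag{6}$$

The $k$th term is a trigonometric polynomial of total degree at most $5k$, whose coefficients have absolute sum $O(k^62^{-k/2})$. Since $e^{1/3}<\sqrt2$, $U$ has width $1/15$.

Expression (6) is affine in the features of each agent. Hence $U(\sigma)$ is obtained by replacing each feature by its mean, for which we use the same letter. Up to a constant, $U(\cdot,\sigma_{-i})$ is the sum of agent $i$'s feature functions, each multiplied by the corresponding partial derivative of (6) at these means.

Our plan keeps $c$ and all $y_k$ in $[0,1]$ and maintains

$$x_k=y_k,\quad z_k=y_k^2,\quad\lambda_k=c_k(3-2y_k),\quad\nu_k=c_ky_k(3-2y_k).\tag{7}$$

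Under (7), the derivatives of (6) in $x_k,z_k,\lambda_k,\nu_k$ vanish. Let $\psi(y)=y^2(3-2y)$, and let $H_1$ and $H_0$ be the sums of $\omega_k\psi(y_k)$ over odd and even $k$, respectively. Substituting (7) into (6) and its remaining derivatives gives

$$U=cH_1+(1-c)H_0,\qquad\frac{\partial U}{\partial c}=H_1-H_0,\qquad\frac{\partial U}{\partial y_k}=6\omega_kc_ky_k(1-y_k).\tag{8}$$

For $h\in[0,\frac12]$, define the *rest point* $h$ by setting $c=1$ and letting $y_{2j-1}=y_{2j}$ be the $j$th binary digit of $h$. We use the terminating expansion when there is one. At this point $U=H_0=H_1=h$ and all derivatives vanish.

**Step 2: rounds.** A *round* goes from the rest point $h$ to a rest point $h'$ in four moves. Each is linear in $(c,y)$ and lasts one unit of time.

1. Move the even-indexed $y_k$ to the digits of $h'$.
2. Move $c$ from 1 to 0.
3. Move the odd-indexed $y_k$ to the digits of $h'$.
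4. Move $c$ back to 1.

At all times and for every $k$, either $c_k=0$ or $y_k\in\{0,1\}$. So agents 2 and 3 are indifferent among all their actions. Because $\psi(1-y)=1-\psi(y)$, both $H_0$ and $H_1$ remain convex combinations of $h$ and $h'$. Agent 1's payoff is a constant plus $200(H_1-H_0)\sin a_1$. Whatever distributions are played, the defect during the round is therefore at most $200|h-h'|$.

**Step 3: the climb.** Start at the rest point $0$. Keep $c=1$ and $y_k=0$ for $k\ge3$, and let $y_1=y_2$ follow $\dot y=16-y$. After time $\log(16/15)$ this reaches the rest point $\frac12$. By (5), agent 2 produces exactly this motion by playing $a_2=0$, where its features equal $(16,16,0,0,\dots)$.

During the climb $H_0=H_1$, so agents 1 and 3 are indifferent. Agent 2's payoff is a constant plus $48y_1(1-y_1)\cos a_2$, which $a_2=0$ maximizes. The defect is zero. When $y_1=\frac12$, the gap is $\frac34(16-\frac12)>11$.

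**Step 4: realizing the motion.** By (5), a feature mean follows a prescribed path $m(s)$ if it starts at $m(0)$ and its mean under $b(s)$ is $m(s)+\dot m(s)$. We take right derivatives at corners.

An agent's features have the form $R_je_j$, where $R_j>0$ and the $e_j$ are distinct sines and cosines. Prescribed means $m_j$ are therefore attained by the density

$$1+2\sum_j\frac{m_j}{R_j}\,e_j$$

with respect to the uniform distribution, provided $2\sum_j|m_j|/R_j\le1$.

The feature means of agents 1 and 3 lie in $[0,3]$ and, by (7), move at speed at most 48. The condition holds because $2\cdot51\sum_j1/(200j^2)<1$. For agent 2 during a round, $|y_k+\dot y_k|\le2$, and $4\big(\frac2{16}+\sum_{j\ge3}1/(200j^2)\big)<1$. The same densities provide $\sigma(0)$. Any concatenation of rounds and climbs thus comes from a plan.

**Step 5: the cycle.** Let $\beta(s)=\bar\epsilon(e^s)$. This function is nonincreasing and $\int_0^\infty\beta=\infty$. Start at the rest point $0$, and climb whenever the plan is there. If the plan is at a rest point $h>0$ at time $s$, perform a round to

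$$h'=\max\{0,\ h-\beta(s+4)/200\}.$$

The defect is at most $\beta$ at all times. Since $\sum_j\beta(s+4j)=\infty$ for every $s$, each descent reaches $0$ in finitely many rounds. Thus $U(\sigma(s))$ takes both values $0$ and $\frac12$, and the gap exceeds 11, at arbitrarily late times. Proposition 2 gives an oscillating run with $\epsilon(t)\le\frac12\bar\epsilon(t)+Ct^{-1/3}$. This is at most $\bar\epsilon(t)$ for large $t$.

**Step 6: more agents.** Form $q=\lfloor n/3\rfloor$ disjoint triples of agents, the first being $(1,2,3)$. Deal the index pairs $\{1,2\},\{3,4\},\dots$ to the triples in rotation. Keep $c,y_1,y_2$ as before. If $k$ is the $k'$th index dealt to a triple, give the other features with index $k$ to the three members of that triple as in Step 1, using $\phi_{2k'},\phi_{2k'+1}$ for $\lambda_k,\nu_k$, using $\phi_{k'}$ for $y_k$, and using $\phi_{2k'-1},\phi_{2k'}$ for $x_k,z_k$. Leftover agents do not enter $U$ and play uniformly in the plan.

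Expression (6) is still affine in each agent's features, so (7), (8) and Steps 2–5 apply unchanged. The $k$th term now has total degree at most $5k'\le5k/q+10$. Hence $U$ has width $q/15\ge n/75$. ∎

### C. Two Agents

With two agents, $U(\sigma)$ is bilinear and the cubic $\psi$ is unavailable. We hold the digits in place using the nonnegativity of probabilities instead. The mass on an abandoned action decays only like $e^{-s}$, so the moves have to last longer.

*Proof of Theorem 4.* **Step 1: the objective.** Choose disjoint arcs of length $j^{-2}$, $j\ge1$, and a point $p_0$ outside them. Rescale a fixed smooth bump to obtain $\chi_j:\mathbb T\to[0,1]$, supported in the $j$th arc, with $\chi_j(p_j)=1$ at some point $p_j$. Now let $\phi_j=2j^2\chi_j$. Any means $m\in[0,1]^{\mathbb N}$ of these functions are attained by the distribution $b[m]$ that puts mass $m_j/(2j^2)$ on $p_j$ and the rest on $p_0$.

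Give agent 1 the features $c=\phi_1$ and $\lambda_k=\phi_{k+1}$, and give agent 2 the features $y_k=\phi_k$. With $\omega_k$ and $c_k$ as before, let

$$U=\sum_{k\ge1}\omega_k\big[\lambda_k(y_k-1)-c_ky_k\big].$$

Each fixed derivative of the bracket grows at most polynomially in $k$, so $U$ is smooth. For the same reason, the payoff functions in $C^2$, the value and the gap are Lipschitz functions of the feature means in $[0,1]$, under the supremum norm.

Let $H_1$ and $H_0$ now be the sums of $\omega_ky_k$ over odd and even $k$. Then

$$\frac{\partial U}{\partial y_k}=\omega_k(\lambda_k-c_k),\qquad\frac{\partial U}{\partial\lambda_k}=\omega_k(y_k-1),\qquad\frac{\partial U}{\partial c}=H_0-H_1.\tag{9}$$

**Step 2: the moves.** Define rest points and rounds as before, with $\lambda_k=c_ky_k$ in place of (7). The rest point $h$ now has value $-h$. Each move of a round is a straight segment in $(c,\lambda,y)$, on which $|H_0-H_1|\le|h-h'|$.

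The climb is now the straight segment from the rest point $\frac12$ to the rest point $0$. Along it $c=1$, the common value $y_1=y_2=\lambda_1$ falls from 1 to 0, the other coordinates are zero, and $H_0=H_1$. By (9), the gap at its midpoint is $\frac14$.

Every one of these segments has the following property.

> (P) Along the segment, the derivative in each coordinate $y_k$ or $\lambda_k$ is nonpositive. It vanishes identically if that coordinate is positive at the segment's end.

For the climb, (P) is immediate from (9). For a move of a round, each $k$ falls into one of three cases.

- If $y_k\equiv0$, then $\lambda_k\equiv0$ and both derivatives are nonpositive.
- If $y_k\equiv1$, then $\lambda_k=c_k$ and both derivatives vanish.
- If $y_k$ changes, then $c_k\equiv\lambda_k\equiv0$. The derivative in $y_k$ vanishes and the derivative in $\lambda_k$ is nonpositive.

The features are nonnegative and have disjoint supports. So by (P), at every point of a segment, the distributions $b[\cdot]$ of its endpoint are supported on maximizers of the payoffs, once the term $(H_0-H_1)\phi_1$ is removed from agent 1's payoff.

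**Step 3: the plan.** Start at the rest point $0$. Use rounds to raise $h$ to $\frac12$, then climb, and repeat. Number the successive segments $l=3,4,\dots$. A round that begins with segment $l$ goes from $h$ to

$$h'=\min\{\tfrac12,\ h+\gamma_l\},\qquad\gamma_l=\frac1{l\log l\,\log\log l}.$$

Since $\sum_j\gamma_{l+4j}=\infty$, there are infinitely many climbs.

In phase $l$, the agents play the distributions $b[\cdot]$ of the endpoint of segment $l$ for time $2\log l$. By (5), all feature means stay in $[0,1]$ and finish the phase within $l^{-2}$ of that endpoint. During phase $l$ they are therefore within $(l-1)^{-2}$ of the point that starts at the beginning of segment $l$ and approaches its end exponentially at rate one. That point passes the midpoint of the segment.

By Step 2 and the Lipschitz bound, the defect in phase $l$ is at most $\beta(s):=C\gamma_l$. In this phase $s\le2l\log l$, so $\beta(s)=o(1/s)$. The value has both $0$ and $-\frac12$ as limit points, and the gap has $\frac14$ as a limit point. Proposition 2 completes the proof. ∎

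**Remark 1.** Neither failure requires the agents to disagree with one another. Take the state space $\Theta^n$, replace $\theta$ by $\theta_i$ in the $i$th cosine of (4), and give every agent the product of the beliefs constructed above. The run is unchanged, and the error grows by a factor of at most $n$.

## V. Conclusion

With continuous actions, the state learning process in D-FP cannot in general be designed without regard to its speed. For three or more agents, $\sum_t\bar\epsilon(t)/t<\infty$ is the exact condition on a vanishing nonincreasing error bound $\bar\epsilon(t)\ge t^{-1/4}$, even for analytic objectives on circles. On circles, no rate is needed for analytic two-agent objectives, or above a critical width that lies between $n/75$ and $4n\log(2n+2)$ when $n\ge3$. For smooth two-agent objectives, errors $O((\log t)^{-\gamma})$ guarantee convergence exactly when $\gamma>1$. We have not determined the finer summability threshold in that case.

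## Appendix

The first lemma is a quantitative Sard estimate in the spirit of [15], [16]. We prove a form that allows a few variables to have high degree.

**Lemma 1.** *Let $d\ge1$ and $1\le E_1,\dots,E_N\le E$ be integers. Let $P$ be a polynomial on $\mathbb C^N$ whose monomials $z^\alpha$ satisfy $\sum_j\alpha_j/E_j\le d$ and whose coefficients have absolute sum at most $B$, where $B\ge1$. For $0<\delta\le1$, the set*

$$\{P(z):\ |z|_\infty\le1,\ |\nabla P(z)|_\infty\le\delta\}$$

*is covered by $\prod_j\big((d+2)E_j\big)$ discs of radius $5N\sqrt{(dEB+2)\delta}$.*

*Proof.* Put $D_j=(d+2)E_j$ and $Q=P+\delta\sum_jz_j^{D_j}/D_j$. Give $z_j$ the weight $1/E_j$. On any fiber of $\nabla Q$, the power $z_j^{D_j-1}$ equals a polynomial of smaller weighted degree. So every polynomial agrees on that fiber with a combination of the monomials having $\alpha_j<D_j-1$ for all $j$. Polynomials interpolate arbitrary data on finite sets, so each fiber has fewer than $\prod_jD_j$ points. A holomorphic map $\mathbb C^N\to\mathbb C^N$ with finite fibers is open [17, Ch. 15], and hence $\nabla Q$ is open.

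Let $R=\max(1,\max_j|z_j|^{E_j})$. If $R>1$ and $j$ attains the maximum, then

$$\delta R^{d+2}\le|z_j\partial_jP|+|z_j\partial_jQ|\le\big(dEB+|\nabla Q(z)|_\infty\big)R^d .$$

Therefore $|\nabla Q(z)|_\infty\le2$ implies $|z|_\infty\le R_0:=\sqrt{(dEB+2)/\delta}$.

Take $z$ as in the statement and let $v=\nabla Q(z)$, so that $|v|_\infty\le2\delta$. The set

$$Z=\{(s,z'):\ s\in[0,1],\ \nabla Q(z')=sv\}$$

is compact and semialgebraic, with finite fibers over $s$. By cell decomposition [18], there is a finite partition of $[0,1]$ such that, over each open subinterval, $Z$ is a finite union of graphs of $C^1$ semialgebraic functions. These functions are bounded, so they extend continuously to the endpoints. By openness, every point of $Z$ over the right endpoint of a subinterval is the end of one of its graphs. Working down from $s=1$ gives a continuous path $z(s)$, of class $C^1$ off a finite set, with $z(1)=z$ and $\nabla Q(z(s))=sv$.

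The derivative of $Q(z(s))-s\,v\cdot z(s)$ is $-v\cdot z(s)$. Hence $|Q(z)-Q(z(0))|\le4N\delta R_0$. Also $|P(z)-Q(z)|\le N\delta$. Thus $P(z)$ is within $5N\delta R_0$ of one of the critical values of $Q$, of which there are fewer than $\prod_jD_j$. ∎

### A. Technical Results

**Lemma 2.** *For any plan and any initial actions $a_i(0)$, there are times $\tau_t\in[t,t+1]$ and actions $a_i(t)\in\operatorname{supp}b_i(\log\tau_t)$, $t\ge1$, such that for all large $t$,*

$$\Big|\int e^{\mathrm ika}\,d\big(f_i(t)-\sigma_i(\log t)\big)\Big|\le|k|\,t^{-1/3}\qquad\text{for all }i\in\mathcal N,\ k\in\mathbb Z .$$

*Proof.* Independently for each $t$, draw $\tau_t$ uniformly from $[t,t+1]$ and then draw $a_i(t)$ from $b_i(\log\tau_t)$. By (5),

$$\mathbb Ef_i(t)=\sigma_i(\log t)+\big(\Psi(a_i(0))-\sigma_i(0)\big)/t .$$

By Hoeffding's inequality, a given Fourier coefficient of $f_i(t)-\mathbb Ef_i(t)$ exceeds $\frac12t^{-1/3}$ in modulus with probability at most $4\exp(-t^{1/3}/32)$. The claim is trivial for $k=0$ and for $|k|\ge2t^{1/3}$. A union bound over the other $k$ and the Borel–Cantelli lemma show that almost every realization works. ∎

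**Lemma 3.** *Consider the objective (4). Suppose that $U(\cdot,v^i_{-i})=F+r$, that $a^*$ maximizes $F$, and that $|r|_2\le\delta$, where $0<\delta\le\Lambda/12$. Then there is a belief $\mu_i$ with $\frac12\|\mu_i-\mu\|\le6\delta/\Lambda$ under which $a^*$ is agent $i$'s unique best response to $v^i_{-i}$.*

*Proof.* Define

$$g(a)=\frac{5\delta\cos(a-a^*)-r'(a^*)\sin(a-a^*)}{\Lambda},\qquad\mu_i(\theta)=\frac13+\frac23\,g(\theta).$$

We have $\sum_{\theta\in\Theta}g(\theta)=0$ and $|g|\le6\delta/\Lambda\le\frac12$. So $\mu_i$ is a probability distribution within the stated distance of $\mu$. Moreover $\sum_\theta\mu_i(\theta)\cos(a-\theta)=g(a)$, so agent $i$ maximizes $F+r+\Lambda g$.

The function $x\mapsto r(a^*+x)-r'(a^*)\sin x$ has zero derivative at $0$ and second derivative at most $2\delta$ in modulus. For $0<|x|\le\pi$, it follows that

$$(r+\Lambda g)(a^*+x)-(r+\Lambda g)(a^*)\le\delta x^2-5\delta(1-\cos x)\le\delta x^2\Big(1-\frac{10}{\pi^2}\Big)<0 .$$

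Since $a^*$ also maximizes $F$, it is the unique maximizer of the sum. ∎
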